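# Relay switching times determine a second order, stable, nonminimum phase plant up to gain, unless its poles are an octave apart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an ideal relay in feedback with a strictly proper second order plant that is stable, has a positive real zero, and has a positive DC gain. Suppose that we record only the exact switching times of one trajectory that approaches the limit cycle without lying on it. We prove that these times determine the plant up to gain, among strictly proper rational transfer functions of all orders, if and only if its poles are not in the ratio 2:1.

For the ratio 2:1 we find every strictly proper rational transfer function that fits the record. These form an infinite dimensional space, which contains stable plants of arbitrarily high order whose relay loops switch at exactly the same instants. Within the second order class, a fixed finite number of switching times always determines the plant up to gain; we do not compute this number. We also treat models with a dead time shorter than the half period. The proofs combine Ax's theorem on exponentials of power series with a conformal mapping argument.

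## I. Introduction

Can the plant in a relay feedback system (RFS) be recognised from the clicking of the relay? The gain cannot, since the relay ignores it. On a symmetric limit cycle with two switches per period, the clicks give just one number. But on the way to that cycle they give infinitely many.

We answer the question for the stable, nonminimum phase, second order plants of Rabi [1]. The competing model may have any order and need not be stable. The answer is yes, except when one pole is exactly twice the other.

The example plotted in [1] happens to be an exception. Take the two plants

$$
\frac{3-s}{(s+1)(s+2)}\qquad\text{and}\qquad \frac{567-104s-23s^2}{(s+1)(s+3)(s+4)}. \tag{1}
$$

Start each from rest under relay feedback, with the relay output at $-1$. Both relays then switch precisely at the times $\ln\cosh(n\ln 3)$, $n=1,2,\dots$

The question arises naturally in relay autotuning [2]. It asks how much of a relay experiment survives if the output sensor is only a comparator.

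### A. Previous results

*1) Second order relay systems.* Rabi [1] proves that the map from one switching point to the next is a contraction, so that these loops have a unique, attracting limit cycle. Carmona and Fernández-Sánchez [3] characterize such planar half-maps by an integral, and show that they extend analytically through a tangency as involutions. We use that extension in Section V.

The closest rigidity result that we know is due to Carmona, Fernández-Sánchez and Novaes [4], who decide when the half-maps of two planar linear systems coincide. They compare switching points, and both systems are planar. We compare switching times, and the second system has unknown dimension.

*2) Identification.* Relay identification methods use the amplitude or the waveform of the output [2], [5], [6]. Identification from binary sensors has been developed for designed inputs [7]. Logan [8] shows that zero crossings determine certain bandpass signals, but relay responses are not band limited.

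For analytic families of systems, Sontag [9] and Boullé et al. [10] show that generic experiments are as informative as the best ones. Here the input is generated by the loop and cannot be chosen generically. We know of no earlier theorem on identifying a plant from the switching times of an unforced relay loop.

### B. Outline of the rest of the paper

Section III shows that the state of a competing model at a switching time must be an algebraic function of the true switching point. This reduces the problem to one functional equation for each pole of the competitor. That section ends with the main results, Theorems III.6 and III.7.

Sections IV–VI solve the functional equation, according to the ratio of the plant's poles. Section VII treats finite records and dead time.

Throughout, the true plant has order two and the times are exact. We do not study sensitivity to noise.

## II. Preliminary definitions

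Let $\mathcal G$ be the class of transfer functions

$$
G(s)=\frac{\gamma-\kappa s}{(s+\alpha)(s+\beta)},\qquad \kappa,\gamma>0,
$$

where either $\alpha\ge\beta>0$, or $\alpha=\bar\beta=\sigma+\mathrm i\omega$ with $\sigma,\omega>0$. We use the realization

$$
\dot x_1=-\alpha\beta x_2+\gamma u,\qquad \dot x_2=x_1-(\alpha+\beta)x_2-\kappa u,\qquad y=x_2,
$$

and close the loop with $u=-\operatorname{sign}y$.

Start at $(\xi,0)$ with $\xi>-\kappa$, and hold $u=-1$. Let $\tau(\xi)$ be the first positive zero of $y$, and let $(-\varphi(\xi),0)$ be the state at that time. In the notation of [1], $\tau=\tau_+(\cdot,0)$ and $\varphi=-f_+$.

**Lemma II.1** ([1, Sections III–VI]). *The following hold on $(-\kappa,\infty)$.*

1. *For real poles, $\tau(\xi)$ is the only positive zero of $y$. For complex poles, $\tau(\xi)<\pi/\omega$ and it is the only zero in $(0,\pi/\omega)$.*
2. *$\varphi>\kappa$ and $0<\varphi'<1$.*
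3. *$\varphi$ has a unique fixed point $\xi^*$, which attracts every orbit.*

Since $\dot y(\tau)=\kappa-\varphi<0$, the functions $\tau$ and $\varphi$ are real analytic. The derivative $\partial y/\partial\xi$ is the impulse response of $1/((s+\alpha)(s+\beta))$, which is positive at time $\tau$. Hence $\tau$ is strictly increasing. We write $T^*=\tau(\xi^*)$ for the half period of the limit cycle.

**Definition II.2.** Given $\xi_0>-\kappa$, put

$$
\xi_{n+1}=\varphi(\xi_n),\qquad T_n=\tau(\xi_n),\qquad t_n=T_0+\dots+T_{n-1},\qquad t_0=0 .
$$

We call $(t_n)$ a *switching sequence* of $G$. Its *relay signal* is $u=-(-1)^n$ on $(t_n,t_{n+1})$. The sequence is *transient* if $\xi_0\ne\xi^*$.

The state at time $t_n$ is $((-1)^n\xi_n,0)$. In a transient sequence, $\xi_n$ tends strictly monotonically to $\xi^*$. The choice $\xi_0=0$ describes a start from rest, and is always transient.

**Definition II.3.** Let $H$ be a strictly proper real rational function. We say that $H$ *fits* a switching sequence with *offset* $\varepsilon$ if, for some initial state of a minimal realization, its response $\tilde y$ to the relay signal satisfies

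$$
\tilde y(t_n)=(-1)^n\varepsilon\quad\text{for all large } n. \tag{2}
$$

If an RFS with plant $H$ switches at the times $t_n$, then $H$ fits with offset zero. A nonzero offset allows the competing loop to have symmetric hysteresis.

## III. Theorems on what the switching times determine

### A. The switching point transformation

Let $\mathcal M$ be the field of germs of meromorphic functions at $\xi^*$. We regard $\xi_n$, $T_n$ and $t_n$ as functions of $\xi=\xi_0$, and so as elements of $\mathcal M$. Because $\varphi$ is locally invertible, $\xi_n$ and $T_n$ are defined for all $n\in\mathbb Z$. Let $\mathcal A\subset\mathcal M$ be the subfield of germs that are algebraic over $\mathbb C(\xi)$.

For $\lambda\in\{\alpha,\beta\}$ put $m_\lambda=\kappa+\gamma/\lambda$. Note that $\operatorname{Re}m_\lambda>0$. The variable $z=x_1-\lambda x_2$ obeys $\dot z=-\lambda(z-m_\lambda u)$, so

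$$
m_\lambda-\xi_1=e^{-\lambda T_0}(m_\lambda+\xi_0),\qquad \lambda\in\{\alpha,\beta\}. \tag{3}
$$

If $\alpha=\beta$, write $m=m_\alpha$ and $\delta=\gamma/\alpha$. Integrating $\dot x_2=-\alpha x_2+z+\kappa$ gives $\alpha T_0(m+\xi_0)=\delta(e^{\alpha T_0}-1)$. By (3), this says

$$
\alpha T_0=\frac{\delta}{m-\xi_1}-\frac{\delta}{m+\xi_0}. \tag{4}
$$

These equations can be solved rationally for $\xi_0,\xi_1$. Therefore

$$
\mathbb C(\xi_0,\xi_1)=
\begin{cases}\mathbb C(e^{\alpha T_0},e^{\beta T_0}),&\alpha\ne\beta,\\ \mathbb C(T_0,e^{\alpha T_0}),&\alpha=\beta.\end{cases} \tag{5}
$$

**Lemma III.1.** *The germs $1$ and $T_n$, $n\in\mathbb Z$, are linearly independent over $\mathbb C$.*

*Proof.* After a shift of indices, a relation reads $\sum_{n=0}^Mc_nT_n=c$ with $c_0\neq0$. By analyticity it holds on all of $(-\kappa,\infty)$.

For real poles, (3) gives $\varphi<m_\alpha$ and $e^{\alpha\tau(\xi)}>(m_\alpha+\xi)/m_\alpha$. So $T_0\to\infty$ as $\xi\to\infty$, while $0<T_n<\tau(m_\alpha)$ for $n\ge1$. This contradicts the relation.

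For complex poles, (3) gives $|m_\alpha-\varphi(\xi)|\ge e^{-\sigma\pi/\omega}|m_\alpha+\xi|$. Thus $\varphi$ maps $(\xi^*,\infty)$ onto itself. Along a two-sided orbit in this interval, the positive sequence $T_n-T^*$ is bounded and satisfies a homogeneous linear recurrence with constant coefficients. It is therefore a finite combination of sequences $z^n$ with $|z|=1$. A nonzero combination of this kind cannot tend to zero as $n\to+\infty$, but $T_n-T^*$ does. ∎

### B. Ax's theorem and its consequences

**Theorem III.2** (Ax [11]). *Let $f_1,\dots,f_n$ be holomorphic germs in one variable, no nontrivial rational linear combination of which is constant. Then $\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

Let $\Gamma$ be a finitely generated additive subgroup of $\mathbb C$ containing $\alpha$ and $\beta$, with basis $\nu_1,\dots,\nu_r$. For integers $j<l$ put

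$$
K_{j,l}=\mathbb C\bigl(T_n,\ e^{\nu_iT_n}:\ j\le n<l,\ 1\le i\le r\bigr).
$$

The next lemma says that anything computable from the past intervals, and also from the future ones, is algebraic in the present switching point.

**Lemma III.3.** *The field $K_{j,l}$ has transcendence degree $1+r(l-j)$ over $\mathbb C$. Moreover $K_{-M,0}\cap K_{0,M}\subset\mathcal A$ for every $M\ge1$.*

*Proof.* Lemma III.1 allows us to apply Theorem III.2 to the germs $\nu_iT_n$. This gives the lower bound.

Each $K_{n,n+1}$ has $r+1$ generators, and by (5) it contains the nonconstant germs $\xi_n$ and $\xi_{n+1}$. Adjoining it to $K_{j,n}$, which already contains $\xi_n$, raises the transcendence degree by at most $r$. This gives the upper bound.

Over $\mathbb C(\xi_0)$, the fields $K_{-M,0}$ and $K_{0,M}$ each have transcendence degree $rM$, and their compositum has transcendence degree $2rM$. A common element outside $\mathcal A$ would make the latter at most $2rM-1$. ∎

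Taking $l-j=1$ and using (5), we obtain two facts.

- **(F1)** If $e^{\mu T_0}$ is algebraic over $\mathbb C(\xi_0,\xi_1)$, then $\mu\in\mathbb Q\alpha+\mathbb Q\beta$.
- **(F2)** If $T_0$ is algebraic over $\mathbb C(\xi_0,\xi_1)$, then $\alpha=\beta$.

We also obtain a dichotomy. In the *algebraic case*, $\alpha/\beta$ is rational and different from $1$. Then all $\xi_n$ and $e^{\beta T_n}$ lie in $\mathcal A$. In the remaining *transcendental case*, $\xi_0$ and $\xi_1$ are algebraically independent.

**Lemma III.4.** *Let $Y(t)=\sum c_{j,\nu}t^je^{\nu t}$ be a finite sum with coefficients in $\mathcal A$. If $Y(t_n)=0$ in $\mathcal M$ for every $n\ge1$, then all its coefficients vanish.*

*Proof.* Choose $\Gamma$ to contain the exponents of $Y$.

In the transcendental case, let $K=\mathbb C(\xi_0,t_2,e^{\nu_1t_2},\dots,e^{\nu_rt_2})$. Two applications of (3) give

$$
m_\lambda-\xi_2=e^{-\lambda t_2}(m_\lambda+\xi_0)\,\frac{m_\lambda+\xi_1}{m_\lambda-\xi_1}.
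$$

If $\alpha\ne\beta$, subtract these two equations. If $\alpha=\beta$, substitute this equation into the sum of (4) and its shift. Either way we get a rational equation for $\xi_1$ over $K$. It is nontrivial, because it has a pole at $\xi_1=m_\alpha$. So $\xi_1$ is algebraic over $K$.

Now $K_{0,2}$ is generated by $K$ and $K_{0,1}$, and $K_{0,1}$ has transcendence degree $r-1$ over $\mathbb C(\xi_0,\xi_1)$. Hence $K$ has transcendence degree at least $(1+2r)-(r-1)=r+2$. Its $r+2$ generators are therefore algebraically independent, and $Y(t_2)=0$ forces $Y=0$.

In the algebraic case, choose the basis so that $\nu_1$ generates $\Gamma\cap\mathbb Q\beta$. Then each $e^{\nu_1T_k}$ lies in $\mathcal A$. By Lemma III.3 the other $rn$ generators of $K_{0,n}$ are algebraically independent over $\mathcal A$. Hence so are $t_n,e^{\nu_2t_n},\dots,e^{\nu_rt_n}$.

Expand $Y$ in $t,e^{\nu_2t},\dots,e^{\nu_rt}$. Each coefficient is a Laurent polynomial in $e^{\nu_1t}$ over $\mathcal A$, and it vanishes at every $e^{\nu_1t_n}$. These germs are distinct, since their values at $\xi^*$ are $e^{n\nu_1T^*}$. So each coefficient is zero. ∎

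### C. Properties of a plant that fits

Let $H\ne0$ have a minimal realization $(A_H,B_H,C_H)$ of order $N$. Let $X_n$ be $(-1)^n$ times its state at time $t_n$. Then

$$
X_{n+1}=-e^{A_HT_n}X_n+\int_0^{T_n}e^{A_Ht}B_H\,dt. \tag{6}
$$

Consider the following linear system for the unknown $X_0$:

$$
C_HX_n=\varepsilon,\qquad n=0,\dots,N. \tag{7}
$$

Let $E$ be the set of numbers $\xi_0>-\kappa$ at which (7) is solvable. If $H$ fits a transient sequence with offset $\varepsilon$, then $E$ contains all late points $\xi_n$ of that sequence. So $E$ accumulates at $\xi^*$.

**Proposition III.5.** *Suppose that $E$ has an accumulation point in $(-\kappa,\infty)$. Then there is $X\in\mathcal A^N$ such that $C_HX=\varepsilon$ and $X_n=X(\xi_n)$ satisfies (6).*

*Proof.* The minors of the coefficient matrix and of the augmented matrix of (7) are analytic on $(-\kappa,\infty)$. Outside a set with no accumulation point in this interval, the ranks of these matrices equal their ranks over $\mathcal M$. So (7) is solvable over $\mathcal M$.

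For $X_0\in\mathcal M^N$, define $X_n$ for all $n\in\mathbb Z$ by (6). Let $V_{j,l}$ be the affine space of those $X_0$ for which $C_HX_n=\varepsilon$ whenever $j\le n\le l$. The bijection $\Theta:X_0\mapsto X_1\circ\varphi^{-1}$ preserves the dimensions of affine subspaces, and maps $V_{j+1,l+1}$ onto $V_{j,l}$.

The spaces $V_{0,0}\supset\dots\supset V_{0,N}$ are nonempty and have dimension at most $N-1$. Hence $V_{0,k}=V_{0,k+1}$ for some $k$. Call this space $V$. It is contained in $V_{1,k+1}$ and has the same dimension, so $V=V_{1,k+1}$ and $\Theta V=V$. Therefore the elements of $V$ satisfy $C_HX_n=\varepsilon$ for all $n\in\mathbb Z$, and

$$
V=V_{-M,0}=V_{0,M},\qquad M=k+1 .
$$

Choose $\Gamma$ to contain the poles of $H$. Then $V$ is defined by linear equations over $K_{-M,0}$, and also by linear equations over $K_{0,M}$. The reduced row echelon form of the equations depends only on $V$. By Lemma III.3, its entries lie in $\mathcal A$.

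So $V$ contains a point $X\in\mathcal A^N$. If $V$ had positive dimension, it would have a nonzero direction $W\in\mathcal A^N$. This would satisfy $C_He^{A_Ht_n}W=0$ for all $n\ge1$, which Lemma III.4 and observability rule out. Thus $V=\{X\}$ and $\Theta X=X$. ∎

We now choose the (complex) realization given by partial fractions. A nonzero pole $-\mu$ of multiplicity $k$ contributes the states $(\mu/(s+\mu))^ju$, $1\le j\le k$. A pole at zero contributes states $s^{-j}u$.

By (6), the first component $x\in\mathcal A$ of $X$ at a nonzero pole $-\mu$ satisfies the *lag equation*

$$
1-x(\xi_1)=e^{-\mu T_0}\bigl(1+x(\xi_0)\bigr). \tag{8}
$$

The components $x^{(1)}=x,\ x^{(2)},\dots$ at this pole satisfy

$$
1-x^{(j)}(\xi_1)=e^{-\mu T_0}\sum_{i<j}\frac{(\mu T_0)^i}{i!}\bigl(1+x^{(j-i)}(\xi_0)\bigr). \tag{9}
$$

The first component at a pole at zero satisfies

$$
x(\xi_0)+x(\xi_1)=T_0. \tag{10}
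$$

A solution of (8) is nonconstant, because $T_0$ is. So (10), or (9) with $j=2$, makes $T_0$ algebraic over $\mathbb C(\xi_0,\xi_1)$. By (F2), *if $\alpha\ne\beta$, all poles of $H$ are simple and nonzero.*

Finally, *for real $\mu$, equation (8) has at most one solution in $\mathcal M$, and that solution is holomorphic and real.* Indeed, suppose that two solutions differed, or that a solution had a pole. Comparing leading Laurent coefficients at $\xi^*$ would give $\varphi'(\xi^*)^k=-e^{-\mu T^*}$ for some integer $k$, and the two sides have opposite signs. Reality follows from uniqueness. The same argument gives uniqueness in (9).

### D. Main results

**Theorem III.6.** *Let $G\in\mathcal G$ with $\alpha\ne2\beta$. If a strictly proper real rational function $H$ fits one transient switching sequence of $G$, then the offset is zero and $H=cG$ for a real constant $c$.*

When $\alpha=2\beta$, put $v_\pm(\xi)=(1\pm\xi/\xi^*)/2$ and define the polynomials

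$$
P_\ell(\xi)=\sum_{k=0}^{\ell}\binom{\ell}{k}v_+^k\,v_-^{\ell-k}\tanh\bigl((k-\ell/2)\beta T^*\bigr),\qquad \ell\ge1. \tag{11}
$$

**Theorem III.7.** *Let $G\in\mathcal G$ with $\alpha=2\beta$, and fix a transient switching sequence of $G$.*

1. *A strictly proper real rational function $H$ fits it if and only if the offset is zero and $H$ is a finite sum*
$$
H(s)=\sum_{\ell\ge1}k_\ell\,\frac{\ell\beta}{s+\ell\beta}\qquad\text{with}\qquad\sum_{\ell\ge1}k_\ell P_\ell\equiv0. \tag{12}
$$
2. *In (12), the coefficients $k_2,k_4,\dots$ may be any finitely supported real sequence. They determine $k_1,k_3,\dots$ uniquely.*
3. *For each such $H$ and all sufficiently small real $\eta$, the RFS with plant $G+\eta H$ has a trajectory with exactly the given switching times. If $\xi_0=0$, this trajectory starts from rest.*

*Proof of Theorem III.6.* We may assume $H\neq0$. Take $X$ from Proposition III.5. Sections IV and V show that only the following components can occur:

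- $\xi/m_\mu$, at a pole $-\mu$ with $\mu\in\{\alpha,\beta\}$;
- $\kappa\xi/m^2$, as the second component at $-\alpha$ when $\alpha=\beta$;
- one odd polynomial of degree three, at the pole $-3\beta$ when $2\alpha=3\beta$.

All of these are odd, so $C_HX=\varepsilon$ gives $\varepsilon=0$. Nothing in this identity could cancel the cubic, so the third possibility does not occur.

Hence $H$ lies in the two dimensional space of strictly proper functions with denominator $(s+\alpha)(s+\beta)$. On that space, $C_HX=0$ is one nontrivial linear condition on the partial fraction coefficients. The plant $G$ satisfies it, because $G$ fits its own switching sequence. So $H=cG$. ∎

Theorem III.7 is proved in Section VI.

## IV. Case of poles that are complex, repeated, or in an irrational ratio

Here $\xi_0$ and $\xi_1$ are algebraically independent. We can therefore separate variables: a germ that is algebraic over both $\mathbb C(\xi_0)$ and $\mathbb C(\xi_1)$ is constant.

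### A. Solutions of the lag equation

**Lemma IV.1.** *In the transcendental case, if $\mu\ne0$ and $x\in\mathcal A$ solves (8), then $\mu\in\{\alpha,\beta\}$ and $x=\xi/m_\mu$.*

*Proof.* By (F1), $\mu=i\alpha+j\beta$ with $i,j\in\mathbb Q$. Take $j=0$ if $\alpha=\beta$. Let $k$ be a common denominator of $i$ and $j$, and put

$$
\Phi(\xi)=(m_\alpha+\xi)^{ki}(m_\beta+\xi)^{kj}.
$$

By (3), $e^{-k\mu T_0}=\Phi(-\xi_1)/\Phi(\xi_0)$. Separating variables in the $k$th power of (8) gives a constant $c\neq0$ with

$$
(1+x(\xi))^k=c\,\Phi(\xi),\qquad(1-x(\xi))^k=c\,\Phi(-\xi).
$$

The first identity confines the finite singularities of all branches of $x$ to $\{-m_\alpha,-m_\beta\}$. The second confines them to $\{m_\alpha,m_\beta\}$. These sets are disjoint. So $x$ is entire and algebraic, hence a polynomial, and $i,j$ are nonnegative integers.

If $i+j\ge2$, the polynomials $1+x$ and $1-x$ have the same sum of roots. But these sums are $\mp(im_\alpha+jm_\beta)$, which has nonzero real part. So $i+j=1$. Then $x$ is linear with $x(\pm m_\mu)=\pm1$. ∎

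### B. Multiple poles and integrators

These can occur only if $\alpha=\beta$, so assume this. Write $s_0=\delta/(m+\xi_0)$ and $s_1=\delta/(m-\xi_1)$. Then $\alpha T_0=s_1-s_0$ by (4).

Separating variables in (10) shows that $x$ is rational, with a pole only at $-m$ and also with a pole only at $m$. So $H$ has no pole at zero.

At $\mu=\alpha$ we have $x^{(1)}=\xi/m$. Put $b=\kappa/m^2$, so that

$$
\frac{1+b\xi_0}{m+\xi_0}=b+\frac{s_0}{m},\qquad\frac{1-b\xi_1}{m-\xi_1}=b+\frac{s_1}{m}.
$$

Dividing (9) by $m-\xi_1=e^{-\alpha T_0}(m+\xi_0)$ shows that $x^{(2)}=b\xi$ is the solution for $j=2$. For $j=3$ the same division gives

$$
\frac{1-x^{(3)}(\xi_1)}{m-\xi_1}-bs_1-\frac{s_1^2}{2m}
=\frac{1+x^{(3)}(\xi_0)}{m+\xi_0}-bs_0-\frac{s_0^2}{2m}.
$$

Both sides must be constant. The right side then says that $x^{(3)}$ has a pole at $-m$, and the left side says that it has none there. So the pole $-\alpha$ of $H$ is at most double.

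## V. Case of distinct poles in a rational ratio

Now $\xi_1$ is algebraic in $\xi_0$, and we cannot separate variables. We use analytic continuation instead.

**Lemma V.1.** *Let $a=\alpha/\beta>1$ be rational, let $\mu\ne0$, and let $x\in\mathcal A$ solve (8). Then $x$ is an odd polynomial, and $\mu=i\alpha+j\beta$ for some nonnegative integers $i,j$. If moreover $\alpha\ne2\beta$, then one of the following holds:*

- *$\mu\in\{\alpha,\beta\}$ and $x=\xi/m_\mu$;*
- *$\mu=2\alpha=3\beta$ and $\deg x=3$.*

The proof occupies this section. By (F1), $\mu/\beta$ is rational. In particular $\mu$ is real, so $x$ is holomorphic and real.

On $\mathbb C\setminus(-\infty,-m_\beta]$ define, with principal branches,

$$
F(\xi)=(m_\beta+\xi)^{\mu/\beta},\qquad I(\xi)=\frac{m_\alpha+\xi}{(m_\beta+\xi)^a}.
$$

Then

$$
I'(\xi)=-(a-1)(\xi+\kappa)(m_\beta+\xi)^{-a-1}. \tag{13}
$$

Equation (3) gives $I(-\xi_1)=I(\xi_0)$ and $e^{-\mu T_0}=F(-\xi_1)/F(\xi_0)$.

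With $v=\xi+\kappa$, we also have

$$
-(a-1)\frac{I}{I'}=v+\frac\gamma\alpha+\frac\gamma\beta+\frac{\gamma^2}{\alpha\beta v}.
$$

Consequently

$$
\operatorname{Re}\,(I'/I)<0\qquad\text{when }\operatorname{Re}\xi>-\kappa. \tag{14}
$$

### A. The solution is odd

On $(-m_\alpha,\infty)$, the function $I$ rises from $0$ to a nondegenerate maximum $I_c=I(-\kappa)$ and then falls to $0$. So this interval has a decreasing real analytic involution $\iota$ with $I\circ\iota=I$ (compare [3]). On $(-\kappa,\infty)$ we have $\varphi=-\iota$. We use this formula to extend $\varphi$ to $(-m_\alpha,\infty)$.

The extended map is increasing and fixes $\pm\xi^*$. We know that $\varphi(\xi)>\xi$ on $[-\kappa,\xi^*)$. If $-\xi^*<\xi<-\kappa$, then $\iota(\xi)\in(-\kappa,\xi^*)$, and so

$$
\varphi(\xi)=-\iota(\xi)>-\varphi(\iota(\xi))=\xi .
$$

Thus every orbit in $(-\xi^*,\xi^*)$ increases to $\xi^*$. Write (8) as

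$$
1-x(\varphi(\xi))=\rho(\xi)\bigl(1+x(\xi)\bigr),\qquad\rho=(F\circ\iota)/F>0. \tag{15}
$$

This equation continues $x$ analytically to all of $(-\xi^*,\xi^*]$.

Applied at $\iota(\xi)$, it reads $1+x(-\varphi(\xi))=\rho(\xi)(1-x(-\xi))$. Subtracting, we find that $x_e(\xi)=x(\xi)+x(-\xi)$ satisfies

$$
x_e\circ\varphi=-\rho\,x_e .
$$

If $x_e$ were not identically zero, it would alternate in sign along an orbit and have infinitely many zeros. A nonzero algebraic function has only finitely many. So $x$ is odd.

### B. The solution is a polynomial

We need the following facts, proved in the Appendix. Let $\Omega=\mathbb C\setminus[I_c,\infty)$. There is a domain $\Lambda\supset(-m_\beta,-\kappa)$, bounded by two conjugate arcs that join $-\kappa$ to $-m_\beta$ and are otherwise nonreal, such that:

- **(C1)** $I$ maps $\Lambda$ conformally onto $\Omega$. The inverse $\zeta(w)$ extends continuously to each side of the slit. Its two boundary values $\zeta_\pm(w)$ lie on the two arcs and are real analytic for $w>I_c$.
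- **(C2)** The set $-\overline\Lambda$ lies in $\{\operatorname{Re}\xi\ge\kappa\}$, and $I$ maps it into $\Omega$. Here $\overline\Lambda$ is the closure of $\Lambda$.

Define a germ $R$ at $w^*=I(\xi^*)$ by

$$
1+x(\xi)=F(\xi)\,R(I(\xi)). \tag{16}
$$

Then (15) becomes

$$
R(w)=\psi(\zeta(w)),\qquad \psi(\zeta)=\frac{2-F(-\zeta)R(I(-\zeta))}{F(\zeta)}. \tag{17}
$$

By (C2), the function $g(w)=I(-\zeta(w))$ maps $\Omega$ holomorphically into itself. Near $\xi^*$ we have $g\circ I=I\circ\varphi$. So $g$ fixes $w^*$, with derivative $\varphi'(\xi^*)\in(0,1)$.

Since $\Omega$ is conformally a disc, the Schwarz lemma shows that the iterates of $g$ tend to $w^*$ locally uniformly. Equation (17) expresses $R$ through $R\circ g$, so it continues $R$ holomorphically to $\Omega$. It follows that (16) holds on $(-\kappa,\xi^*]$, and that $\psi$ is holomorphic near every point of $\overline\Lambda\setminus\{-m_\beta\}$.

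For real $\zeta$ near $-\kappa$, oddness and (15) give

$$
\psi(\zeta)=\frac{1-x(-\zeta)}{F(\zeta)}=\frac{1+x(\zeta)}{F(\zeta)}=\frac{1-x(-\iota(\zeta))}{F(\iota(\zeta))}=\psi(\iota(\zeta)).
$$

The identity $\psi=\psi\circ\iota$ persists in a complex neighbourhood of $-\kappa$. There $\iota$ exchanges $\zeta_+(w)$ and $\zeta_-(w)$.

So the boundary values $\psi(\zeta_\pm(w))$ of $R$ agree for $w$ near $I_c$. By analyticity they agree along the whole slit. Morera's theorem now shows that $R$ is entire. It is algebraic by (16), so it is a polynomial.

By (16), $x$ is holomorphic off $(-\infty,-m_\beta]$. Being odd, it is entire, and hence it too is a polynomial. Expanding $R$ gives a finite sum

$$
1+x(\xi)=\sum_i c_i\,(m_\alpha+\xi)^i(m_\beta+\xi)^{j_i},\qquad i\alpha+j_i\beta=\mu, \tag{18}
$$

where we keep only the terms with $c_i\neq0$.

Every $j_i$ is a nonnegative integer. Otherwise, the smallest one that is not would contribute a power of $m_\beta+\xi$ that no other term could cancel. This proves the first assertion of Lemma V.1.

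### C. The degree is at most three unless $\alpha=2\beta$

Write $a=p/q$ in lowest terms. The indices $i$ in (18) differ by multiples of $q$. So the degrees of the terms are distinct, and differ by multiples of $p-q$.

Let $(i,j)$ be the exponents of the term of highest degree. Then $d=\deg x=i+j$ is odd. If $d=1$, then $\mu\in\{\alpha,\beta\}$, and $x=\xi/m_\mu$ by (3) and uniqueness.

Suppose that $d\ge3$. The coefficient of $\xi^{d-1}$ in $1+x$ is zero. The highest term contributes a nonzero multiple of $im_\alpha+jm_\beta$ to it. So there is also a term of degree $d-1$, which forces $p=q+1$. We can write

$$
1+x=(m_\alpha+\xi)^i(m_\beta+\xi)^j\,Q(I^q)
$$

for a polynomial $Q$. Since no exponent in (18) is negative, $p\deg Q\le j\le d$.

We count the zeros of $1+x$ in the open right half-plane, with multiplicity, in two ways.

First, (14) shows that $\log I$ is injective on this convex set, by integration along segments (the Noshiro–Warschawski criterion). It also shows that $\arg I^q$ decreases along each vertical line, and it goes from $\pi/2$ to $-\pi/2$ because $p=q+1$. So $I^q$ is injective on the half-plane, and there are at most $\deg Q$ zeros.

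Second, $x$ is real and odd, so $\operatorname{Re}(1+x)=1$ on the imaginary axis. The argument of $1+x$ therefore has a net change of at most $\pi$ in absolute value along that axis. So the numbers of zeros in the two half-planes differ by at most one, and at least $(d-1)/2$ lie on the right.

Together these give

$$
p\,\frac{d-1}{2}\le p\deg Q\le j\le d .
$$

If $\alpha\ne2\beta$, then $p\ge3$. The only possibility is $p=d=j=3$ and $i=0$, which means $\mu=3\beta=2\alpha$. This completes the proof of Lemma V.1. ∎

## VI. Case of poles an octave apart

Let $\alpha=2\beta$ and $D=m_\beta-m_\alpha$.

### A. Explicit solutions of the lag equation

Subtracting the two equations (3) and cancelling $1-e^{-\beta T_0}$ gives

$$
e^{-\beta T_0}=\frac{D}{m_\alpha+\xi_0},\qquad \xi_1=m_\alpha-\frac{D^2}{m_\alpha+\xi_0}. \tag{19}
$$

Hence $(\xi^*)^2=m_\alpha^2-D^2$ and $e^{\pm\beta T^*}=(m_\alpha\pm\xi^*)/D$. Substitution yields

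$$
v_\pm(\xi_1)=e^{\pm\beta T^*}e^{-\beta T_0}\,v_\pm(\xi_0).
$$

Since $v_++v_-=1$ and $e^{2s}(1-\tanh s)=1+\tanh s$, definition (11) gives

$$
1-P_\ell(\xi_1)=e^{-\ell\beta T_0}\bigl(1+P_\ell(\xi_0)\bigr)\qquad\text{for all }\xi_0>-\kappa.
$$

So $P_\ell$ is the unique solution of (8) for $\mu=\ell\beta$.

Replacing $k$ by $\ell-k$ in (11) shows that $P_\ell$ is odd. For even $\ell$, its degree is therefore at most $\ell-1$.

For odd $\ell$, its degree is exactly $\ell$. To see this, insert the classical formula $\tanh s=\int_0^\infty\sin(st)/\sinh(\pi t/2)\,dt$ in (11). The coefficient of $\xi^\ell$ becomes

$$
\pm(\xi^*)^{-\ell}\int_0^\infty\frac{\sin^\ell(\beta T^*t/2)}{\sinh(\pi t/2)}\,dt .
$$

The integrals over successive half waves alternate in sign and strictly decrease in size. So this coefficient is not zero.

### B. Proof of Theorem III.7

Suppose that $H\ne0$ fits. By Section III-C and Lemma V.1, its poles are simple and of the form $-\ell\beta$. The corresponding components of $X$ are the $P_\ell$. Thus $\sum k_\ell P_\ell=\varepsilon$, and oddness gives $\varepsilon=0$.

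Conversely, given (12), start the lag $\ell\beta/(s+\ell\beta)$ at the value $P_\ell(\xi_0)$. Its value at time $t_n$ is then $(-1)^nP_\ell(\xi_n)$, so $\tilde y(t_n)=0$ for every $n$. This proves part 1.

The polynomials $P_1,P_3,\dots$ form a basis of the odd polynomials. This proves part 2.

For part 3, note that $G$ is itself of the form (12), with its lags started at $P_1(\xi_0)$ and $P_2(\xi_0)$. The points $\xi_n$ stay in a compact subset of $(-\kappa,\infty)$, and $y$ has nonzero one-sided slopes at every $t_n$. Hence there is $c>0$, independent of $n$, such that

$$
(-1)^ny(t)\ge c\min(t-t_n,\ t_{n+1}-t)\qquad\text{on }[t_n,t_{n+1}].
$$

The response $\tilde y$ has a bounded derivative and vanishes at every $t_n$. So for small $\eta$, the signal $y+\eta\tilde y$ has the same sign as $y$ at all times. It is therefore the output of a trajectory of the RFS with plant $G+\eta H$. Finally, $P_\ell(0)=0$, so this trajectory starts from rest if $\xi_0=0$. ∎

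### C. A third order example

For the first plant in (1) we have $m_\alpha=5/2$, $D=3/2$, $\xi^*=2$ and $e^{T^*}=3$. Then

$$
P_1=\frac{\xi}{4},\qquad P_2=\frac{2\xi}{5},\qquad P_3=\frac{30\xi-\xi^3}{56},\qquad P_4=\frac{132\xi-8\xi^3}{205}.
$$

These satisfy $108P_1-112P_3+\frac{205}{4}P_4=0$. The corresponding function (12) is

$$
H(s)=\frac{108}{s+1}-\frac{336}{s+3}+\frac{205}{s+4},
$$

which is the second plant in (1).

We check that its loop has no extra switches. Start its lags at $P_\ell(\xi)$ with $\xi>-1$, and hold $u=-1$. The output is a combination of $1,e^{-t},e^{-3t},e^{-4t}$, so it has at most three real zeros, counted with multiplicity. It vanishes at $t=0$ with slope $(\xi+1)(2\xi^2-2\xi+23)>0$, and tends to $-H(0)<0$. Hence it has exactly one positive zero, which must be $\tau(\xi)$.

From rest, (19) gives $e^{t_1}=5/3$ and $e^{t_{n+1}}+e^{t_{n-1}}=\frac{10}{3}e^{t_n}$. So $t_n=\ln\cosh(n\ln3)$ for both plants.

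## VII. Finite records and dead time

### A. Finitely many switching times suffice

**Theorem VII.1.** *For every $N\ge1$ and $\Delta>0$ there is an integer $n(N,\Delta)$ with the following property. Take any transient switching sequence of any $G\in\mathcal G$, and any strictly proper real rational $H$ of order at most $N$. Suppose that:*

- *some response of $H$ to the relay signal satisfies $\tilde y(t_n)=(-1)^n\varepsilon$ at $n(N,\Delta)$ consecutive switching times;*
- *$|\operatorname{Im}\mu|\,T_n\le\Delta$ for every pole $-\mu$ of $H$ and every interval $T_n$ between these times.*

*Then $\varepsilon=0$. Moreover $H=cG$ if $\alpha\ne2\beta$, and $H$ has the form (12) if $\alpha=2\beta$.*

*In particular, a fixed number of consecutive transient switching times determines every $G\in\mathcal G$ within $\mathcal G$, up to gain.*

*Proof.* The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal [12]. In particular, in any family of subsets of $\mathbb R$ that is definable in it, the number of connected components is uniformly bounded.

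Using Jordan forms, the matrix exponential is definable on matrices whose eigenvalues have imaginary parts in a fixed bounded interval. By Lemma II.1, $\tau$ and $\varphi$ are therefore definable jointly in $\xi$ and the coefficients of $G$.

It suffices to treat each order separately, so let $H$ have order $N$. Let $E'$ be the set of points of $E$ at which $T_0,\dots,T_{N-1}$ obey the bound involving $\Delta$. These sets form a definable family, with parameters $G$, $(A_H,B_H,C_H)$ and $\varepsilon$. Let $n_1$ bound their numbers of components.

A record of $n_1+N+1$ switching times puts $n_1+1$ distinct points in $E'$. So $E'$ contains an interval, and Proposition III.5 applies. That proposition was the only use of (2) in determining $H$ and $\varepsilon$ above, so the same conclusions follow.

For the last assertion, suppose that $H\in\mathcal G$ shares $\max\{3,n(2,\pi)\}$ consecutive switching times with a transient sequence of $G$. The intervals are not all equal, so the sequence of $H$ is transient too. Lemma II.1 gives the bound with $\Delta=\pi$ for both plants.

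If either plant has a pole ratio other than 2:1, the two are proportional. Otherwise, each plant's slower pole is an integer multiple of the other's, so they have the same poles. Part 2 of Theorem III.7 then makes them proportional. ∎

This proof gives no numerical value for $n(N,\Delta)$.

### B. Models with dead time

A short dead time in the competing model creates exactly one ambiguity. The right half-plane zero can be exchanged for a particular delay together with a left half-plane zero. The poles are still determined.

**Theorem VII.2.** *Let $(t_n)$ be a transient switching sequence of $G\in\mathcal G$, where $\alpha\neq2\beta$. Let $H\ne0$ be a strictly proper real rational function, and let $0<L<T^*$. Then some response of $e^{-Ls}H(s)$ to the relay signal vanishes at $t_n$ for all large $n$ if and only if*

$$
L=\tau(0)\qquad\text{and}\qquad H(s)=c\,\frac{(\varphi(0)-\kappa)s+\gamma}{(s+\alpha)(s+\beta)}\quad\text{for some real }c\ne0 .
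$$

*Proof.* Let $z$ be the state of $H$. For large $n$, the input equals $(-1)^n$ on $(t_n-L,t_n)$. So $C_Hz(t_n-L)=0$ is equivalent to

$$
C_He^{-A_HL}z(t_n)=(-1)^n\varepsilon,\qquad\varepsilon=\int_0^LC_He^{-A_HL}e^{A_Ht}B_H\,dt .
$$

This says that the plant $H_L$ with realization $(A_H,B_H,C_He^{-A_HL})$ fits with offset $\varepsilon$. By Theorem III.6, that happens exactly when $H_L=cG$ and $\varepsilon=0$. Here $c\ne0$ because $H\neq0$.

Let $h$ be the step response of $G$. If $H_L=cG$, then $\varepsilon=c\,h(L)$. Since $-h$ is the output from $\xi=0$ under $u=-1$, Lemma II.1 shows that the only zero of $h$ in $(0,T^*)$ is $\tau(0)$.

Finally, $H_L=cG$ means that $H$ has impulse response $c\,h'(t+L)$. For $L=\tau(0)$, this is the function with the poles of $G$, DC gain $cG(0)$, and high frequency gain $c\,h'(L)=c(\varphi(0)-\kappa)$. ∎

## Appendix: The domain used in Section V

Put $D=m_\beta-m_\alpha$, and define

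$$
\Lambda=\bigl\{-m_\beta+\varrho e^{\mathrm i\theta}:\ |\theta|<\pi/a,\ \ 0<\varrho<\varrho_0(\theta)\bigr\},\qquad \varrho_0(\theta)=\frac{D\sin a\theta}{\sin(a-1)\theta}.
$$

Here $\varrho_0(0)=aD/(a-1)=m_\beta-\kappa$. So the two boundary arcs join $-\kappa$ to $-m_\beta$.

*Proof of (C1).* In these coordinates,

$$
\operatorname{Im}I=\varrho^{-a}\bigl(D\sin a\theta-\varrho\sin(a-1)\theta\bigr).
$$

Thus $I$ maps the upper half of $\Lambda$ into the upper half-plane. On the segment $(-m_\beta,-\kappa]$ it increases from $-\infty$ to $I_c$.

On the upper arc, $I$ is real and equals $D\varrho_0^{-a}\sin\theta/\sin(a-1)\theta$. This tends to $+\infty$ as $\theta\to\pi/a$. By (13), $I'\neq0$ on the open arc, so $I$ increases along it from $I_c$ to $+\infty$, with a real analytic inverse.

The boundary of the upper half of $\Lambda$ is therefore mapped homeomorphically onto $\mathbb R\cup\{\infty\}$. By the argument principle, $I$ maps that half conformally onto the upper half-plane. Reflection in the real axis gives (C1).

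*Proof of (C2).* Because $\sin t/t$ decreases on $(0,\pi)$, we have $\varrho_0(\theta)\le\varrho_0(0)$. So every $\zeta\in\overline\Lambda$ has $\operatorname{Re}\zeta\le-\kappa$.

Let $\xi=-\zeta$. If $\xi$ is real, then $0<I(\xi)<I_c$.

Otherwise we may assume by symmetry that $\operatorname{Im}\xi>0$. The imaginary parts of $m_\beta+\xi$ and $m_\beta+\zeta$ have the same magnitude, and the first number has the larger real part. Hence $0<\arg(m_\beta+\xi)<|\theta|<\pi/a$, and

$$
\arg I(\xi)=\arg(m_\alpha+\xi)-a\arg(m_\beta+\xi)>-\pi .
$$

By (14), $\arg I$ strictly decreases as we move up from the real axis, so $\arg I(\xi)<0$. Thus $I(\xi)$ is not real, and it lies in $\Omega$. ∎
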